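# Active Set Methods with Unprojected Newton Steps Cannot Zigzag Forever on Strictly Convex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active set method zigzags if it keeps releasing and re-imposing constraints without reaching the minimizer on a face. Termination proofs exclude this by restricting the release of constraints or by iteration counters. We show that strictly convex quadratic problems need no such precaution, provided that each step heads for the exact minimizer on the working face and stops there or at the first blocking constraint. However constraints are released, the number of steps of positive length is bounded in terms of the problem size alone. For $n$ variables with one bound each, the largest possible number is $2^{\Theta(n^2)}$. The upper bound extends to general linear constraints and to strictly convex differentiable objectives whose face minimizers exist.

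Projecting the steps can destroy this property. Hungerländer and Rendl left open whether their semismooth Newton method with combinatorial line search needs its counter. Without the counter, it converges to a non-optimal point on an open set of instances with six variables. We give two variants that terminate without a counter.

**Key words.** active set methods, zigzagging, finite termination, semismooth Newton method, quadratic programming

## 1 Introduction

Our main subject is the problem

$$\min_x\ J(x)\quad\text{subject to}\quad x\ge 0, \tag{1}$$

where

$$J(x)=\tfrac12x^\top Qx+q^\top x \tag{2}$$

and the symmetric $n\times n$ matrix $Q$ is positive definite. Upper bounds $x\le b$ are brought into this form by substituting $b-x$ for $x$.

A primal active set method holds some variables at zero and moves towards the minimizer of $J$ in the others, until it arrives or meets another bound. The textbook version releases a bound only after arriving, see Nocedal and Wright [15, Section 16.5]. No face minimizer is reached twice, so there are $O(n2^n)$ steps of positive length.

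It seems wasteful to finish minimizing on a face that is visibly wrong. Earlier release was proposed for quadratic problems by Goldfarb [8], and release strategies were compared experimentally by Lenard [14]. With early release the iterates are no longer determined by the active sets, and the counting argument fails. The usual objection is the risk of zigzagging, see Fletcher [7, Sections 10.3 and 11.3]. Wolfe [18] showed that zigzagging can drive a gradient method to a non-optimal point of a non-quadratic convex problem. Rules that prevent it go back to Zoutendijk [19].

The closest positive result known to us is the proof by Du and Zhang [6] that the gradient projection method of Rosen [16] converges. Their proof examines the working sets that recur near a limit point. It is asymptotic and relies on Rosen's particular release rule.

The same difficulty arises in globalizing the primal-dual active set method of Bergounioux et al. [1]. Hintermüller et al. [9] identified this method as a semismooth Newton method (SN-method), and it can cycle [5]. Several remedies count unproductive iterations or index changes and then switch to a cautious rule. Examples range from Júdice and Pires [11] and Curtis et al. [5] to the recent work of Schmelzer and Stoll [17].

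Hungerländer and Rendl [10] rescue a rejected SN step by a combinatorial line search along the projected Newton segment. On some of their test problems this saves most of the linear solves. They could not prove that such rescue steps come to an end, and imposed a limit of 500 consecutive ones. Their experiments never reached this limit.

The purpose of this paper is to determine when such precautions are needed. Our results, all in exact arithmetic, are as follows.

- Unprojected steps towards exact face minimizers cannot zigzag forever, whatever the release rule. For (1) there are fewer than $2^{n^2+3}$ steps of positive length. For a strictly convex differentiable objective with $m$ linear inequalities there are fewer than $2^{mn+3}$, provided that the face minimizers exist.
- The exponent $n^2$ is of the right order. For suitable data and release decisions, (1) admits at least $2^{(n-48)^2/128}$ steps if $n\ge48$, although it has only $2^n$ active sets.
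- The counter in [10] is necessary. Without it, the projected rescue steps can continue forever and converge to a non-optimal point, on an open set of instances with $n=6$.
- The counter can be removed by leaving the line search steps unprojected. It can also be removed by an exact projected search with multipliers evaluated at the feasible iterate.

To our knowledge, neither finiteness under arbitrary release nor the order of the worst case was known.

Section 2 describes the methods. Sections 3 and 4 contain the upper and the lower bound. Section 5 gives the infinite sequence of projected steps, and Section 6 the two variants without counter.

**Notation:** We put $\mathcal N=\{1,\dots,n\}$ and write $x_{\mathcal A}$ for the subvector indexed by $\mathcal A\subseteq\mathcal N$. The projection of $x$ onto the feasible set is $\pi(x)=\max(x,0)$. The minimizer of $J$ subject to $x_{\mathcal A}=0$ is denoted by $KKT(\mathcal A)$. It need not be feasible.

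## 2 Active set steps for (1)

We first describe the primal method with no restriction on releases. A **run** of length $T$ consists of feasible points $x^0,\dots,x^T$ and sets $\mathcal A_0,\dots,\mathcal A_{T-1}$ such that, for each $k<T$,

- $x^k$ vanishes on $\mathcal A_k$;
- $x^{k+1}$ is the last feasible point of the segment from $x^k$ to $KKT(\mathcal A_k)$;
- $x^{k+1}\ne x^k$.

Let $T(n)$ be the supremum of the lengths of all runs on all instances with $n$ variables. Changes of the active set that do not move the point are not counted. Cycling at a single point is a separate issue.

Next we recall the method of [10]. Its state is a pair $(\mathcal A,x)$ with $x_{\mathcal A}=0$, where $x$ may be infeasible. With $\alpha=Qx+q$, the SN-method proposes the set

$$\mathcal B=\{i\notin\mathcal A:x_i\le0\}\cup\{i\in\mathcal A:\alpha_i\ge0\}. \tag{3}$$

Let $u=\pi(x)$, $y=KKT(\mathcal B)$ and $z(t)=(1-t)u+ty$. The **breakpoints** are the numbers $u_i/(u_i-y_i)$ with $y_i<0$. The combinatorial line search selects a breakpoint $t^*$ that minimizes $J(\pi(z(t)))$ among all breakpoints.

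As a last resort, a safeguard uses the set

$$\mathcal A'=\begin{cases}\mathcal A\setminus\{j\},\ \ j\in\arg\min_{i\in\mathcal A}\alpha_i,&\text{if }x_i>0\text{ for all }i\notin\mathcal A\quad\text{(dual update)},\\ \mathcal A\cup\{i:x_i\le0\}&\text{otherwise}\quad\text{(primal update)}.\end{cases} \tag{4}$$

Table 1 shows the method MSNa of [10] with its counter removed. The version MSNb tries one more line search, but only after Case 1a has failed.

```
Start: A ⊆ N, x = KKT(A)
while x is not optimal
    u = π(x), B from (3), y = KKT(B)
    Case 1:  if J(π(y)) < J(u), continue with (B, y)
    Case 1a: else if t* exists and J(π(z(t*))) < J(u),
             continue with (B, z(t*))
    Case 2:  else take A' from (4) and reset y = KKT(A');
             continue with (A', y) if y ≥ 0,
             and with (A', z(t*)) for the new y otherwise
endwhile
```

Table 1: MSNa without counter.

## 3 Some basic properties of unprojected Newton steps

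### 3.1 A bound that does not depend on the data

In this subsection $J$ is any strictly convex differentiable function on $\mathbb R^n$. Let $\mathcal L$ be a family of $M$ affine subspaces, and assume that $J$ has a minimizer $y(L)$ on each $L\in\mathcal L$.

A **Newton path** of length $T$ is a sequence

$$x^{k+1}=(1-t_k)x^k+t_ky^k,\qquad 0<t_k\le1,\qquad k=0,\dots,T-1, \tag{5}$$

where $x^k\in L_k\in\mathcal L$, the target $y^k=y(L_k)$ differs from $x^k$, and consecutive targets differ. The last condition only fixes how steps are counted, since consecutive steps towards the same target can be merged. Feasibility is not required.

By strict convexity,

$$J(y^k)\le J(x^{k+1})<J(x^k). \tag{6}$$

To each $L\in\mathcal L$ we attach the affine function

$$\ell_L(x)=\nabla J(y(L))^\top(x-y(L)).$$

It vanishes on $L$, and strict convexity gives

$$\ell_L(y)<0\quad\text{whenever }J(y)\le J(y(L))\text{ and }y\ne y(L). \tag{7}$$

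A Newton path may use the same subspace many times. What it cannot repeat is the vector of signs of all the functions $\ell_L$.

**Lemma 1.** *Let $\bar x^k=\frac12(x^k+x^{k+1})$ be the midpoints of the steps of a Newton path. Then the vectors $(\operatorname{sign}\ell_L(\bar x^k))_{L\in\mathcal L}$, $k=0,\dots,T-1$, are pairwise different.*

*Proof.* Fix $k<l$. Let $p$ be the last index in $\{k,\dots,l\}$ at which $J(y^p)$ is largest, and put $\ell=\ell_{L_p}$. Both $x^p$ and $x^{p+1}$ lie in $L_p$, so

$$\ell(x^p)=\ell(\bar x^p)=\ell(x^{p+1})=0.$$

For $p<j\le l$ we have $J(y^j)<J(y^p)$, hence $\ell(y^j)<0$. Induction with (5) gives $\ell(x^{j+1})<0$ for these $j$. Therefore $\ell(\bar x^l)<0$ if $p<l$.

Now let $k\le j<p$. If $t_j=1$, then (6) gives $J(y^j)=J(x^{j+1})\ge J(x^p)>J(y^p)$, contrary to the choice of $p$. Thus $t_j<1$, and

$$\ell(x^j)=\frac{\ell(x^{j+1})-t_j\,\ell(y^j)}{1-t_j}.$$

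By (7) we have $\ell(y^j)\le0$. The inequality is strict for $j=p-1$, because $y^{p-1}\ne y^p$. Backward induction gives $\ell(x^j)>0$ for $k\le j<p$. Therefore $\ell(\bar x^k)>0$ if $k<p$.

In all cases $\ell(\bar x^k)\ge0\ge\ell(\bar x^l)$, and at least one of the inequalities is strict. □

We combine this with the standard count of the faces of a hyperplane arrangement.

**Lemma 2.** *A family of $M\ge1$ affine functions on $\mathbb R^n$ takes fewer than $8M^n$ sign vectors.*

*Proof.* Let $F(M,n)$ be the largest possible number, with $F(0,n)=F(M,0)=1$. The sign vectors of the first $M-1$ functions divide $\mathbb R^n$ into convex cells. The last function splits each cell into at most three parts. It splits a cell only if its zero set is a hyperplane meeting that cell. Hence

$$F(M,n)\le F(M-1,n)+2F(M-1,n-1).$$

Induction gives $F(M,n)\le\sum_{j=0}^n2^j\binom Mj\le M^n\sum_{j\ge0}2^j/j!<8M^n$. □

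Consecutive targets of a run differ, since no further feasible move towards the old target is possible. A run is therefore a Newton path for the $2^n$ subspaces $\{x_{\mathcal A}=0\}$. Runs under $m$ general linear inequalities are defined in the same way and involve at most $2^m$ subspaces. The two lemmas now give our first main result.

**Theorem 3.** *Let $J$ be strictly convex and differentiable on $\mathbb R^n$, with a minimizer on each of $M$ given affine subspaces. Then every Newton path has fewer than $8M^n$ steps. In particular, a run under $m$ linear inequalities has fewer than $2^{mn+3}$ steps, and $T(n)<2^{n^2+3}$.*

Thus any rule that finds a step of a run at every non-optimal point reaches the optimum after finitely many steps. For two-sided bounds we may take $M=3^n$.

### 3.2 Smooth objectives and quadratic models

For a nonlinear objective one usually minimizes a quadratic model on the face. Zigzagging is then possible, as Wolfe's example shows. The argument of Lemma 1 confines it to degenerate constraints.

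Let $f$ be continuously differentiable, not necessarily convex, and consider finitely many constraints $a_i^\top x\ge c_i$. Let $\mathcal W_k$ be any set of constraints active at $x^k$, and let $H_k\succ0$. Define

$$d^k=\arg\min\{\nabla f(x^k)^\top d+\tfrac12d^\top H_kd:\ a_i^\top d=0,\ i\in\mathcal W_k\},\qquad x^{k+1}=x^k+t_kd^k,$$

with any $t_k>0$. The multiplier estimates $\lambda^k$ satisfy $\nabla f(x^k)+H_kd^k=\sum_i\lambda_i^ka_i$ and vanish outside $\mathcal W_k$.

**Theorem 4.** *Suppose that $x^k\to\bar x$ and $H_k\to\bar H\succ0$. Then $d^k$ converges to some $\bar d$, and $a_i^\top\bar d=0$ for every constraint that is active infinitely often. If the normals of the constraints active at $\bar x$ are linearly independent, then $\lambda^k$ also converges. In that case every constraint that leaves the working set infinitely often has limiting multiplier zero.*

*Proof.* We discard finitely many iterations, so that every remaining working set occurs infinitely often. For such a set $\mathcal W$, let $d_{\mathcal W}$ minimize

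$$\psi(d)=\nabla f(\bar x)^\top d+\tfrac12d^\top\bar Hd$$

on $V_{\mathcal W}=\{d:a_i^\top d=0,\ i\in\mathcal W\}$. Then $d^k-d_{\mathcal W_k}\to0$.

Choose $\mathcal W^*$ with the largest value $\psi(d_{\mathcal W^*})$. Put $\bar d=d_{\mathcal W^*}$ and $w=\nabla\psi(\bar d)$. If $d_{\mathcal W}=\bar d$, then $w$ is orthogonal to $V_{\mathcal W}$, so steps with this working set leave $w^\top x^k$ unchanged. If $d_{\mathcal W}\ne\bar d$, then

$$w^\top d_{\mathcal W}=w^\top(d_{\mathcal W}-\bar d)<\psi(d_{\mathcal W})-\psi(\bar d)\le0,$$

so all sufficiently late steps with this working set strictly decrease $w^\top x^k$. But $w^\top x^k$ has the same value whenever $\mathcal W_k=\mathcal W^*$. The second alternative is therefore impossible, and $d^k\to\bar d$.

If $a_i^\top\bar d\ne0$, then $a_i^\top x^k$ is eventually strictly monotone, and constraint $i$ is active only finitely often. Finally, all remaining working sets consist of constraints active at $\bar x$, and $\sum_i\lambda_i^ka_i\to w$. Linear independence gives convergence of $\lambda^k$. A component that vanishes infinitely often has limit zero. □

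**Remark 1.** For $H_k=I$ and Rosen's release rule, this is the situation analysed in [6]. Theorem 4 assumes no release rule, but it does assume convergence of the iterates.

## 4 Runs of length $2^{\Omega(n^2)}$

We now show that the exponent in Theorem 3 cannot be improved in order. The construction starts from the folding that underlies the Klee–Minty cube [12]. With $O(p)$ constraints, it turns one monotone motion into $2^p$ oscillating strokes. Early release lets us disconnect this mechanism and attach it to other variables. Using one copy at $h$ nested levels gives $2^{\Omega(ph)}$ steps from $O(p+h)$ constraints.

### 4.1 Schedules

Let $V\ne\{0\}$ be a linear subspace of $\mathbb R^d$. Let $j(V)$ be the smallest $j$ such that $V$ contains a nonzero vector supported on the first $j$ coordinates. By minimality, this vector is unique up to scaling and has a nonzero entry in position $j(V)$. We scale that entry to $-1$ and call the result $\operatorname{lex}(V)$.

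We say that coordinate $j(V)$ **leads**. Along $\operatorname{lex}(V)$ it falls, earlier coordinates may follow, and later coordinates rest.

Consider $m$ equations $a_i^\top\xi=c_i$ in $\mathbb R^d$, and put $V_{\mathcal W}=\{v:a_i^\top v=0,\ i\in\mathcal W\}$. A **schedule** of length $T$ consists of points $\xi^0,\dots,\xi^T$, working sets $\mathcal W_k$ with $V_{\mathcal W_k}\ne\{0\}$, and indices $i_k$, such that

- (S1) $\xi^k$ satisfies the equations in $\mathcal W_k$, and $\xi^{k+1}-\xi^k$ is a positive multiple of $\operatorname{lex}(V_{\mathcal W_k})$;
- (S2) equation $i_k$ holds at $\xi^{k+1}$ but not at $\xi^k$;
- (S3) $\mathcal W_{k+1}\subseteq\mathcal W_k\cup\{i_k\}$.

A step may cross the other hyperplanes freely. To turn schedules into runs, we first approximate their directions by minimizers of one quadratic function.

**Lemma 5.** *Let $v_R$ minimize $\psi_R(v)=\frac12\sum_l(R^lv_l+1)^2$ on a subspace $V\neq\{0\}$. Then $R^{j(V)}v_R\to\operatorname{lex}(V)$ as $R\to\infty$.*

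*Proof.* Choose an echelon basis $(b^l)_{l\in P}$ of $V$, in which the last nonzero entry of $b^l$ is a one in position $l$. Then $j=j(V)=\min P$ and $\operatorname{lex}(V)=-b^j$.

Write $v_R=\sum_{l\in P}\gamma_lR^{-l}b^l$ and $D=\operatorname{diag}(R,R^2,\dots)$. The vector $\gamma$ solves a least squares problem with columns $R^{-l}Db^l$ and right-hand side $(-1,\dots,-1)^\top$. The columns converge to distinct unit vectors, so $\gamma_l\to-1$. Hence $R^jv_R=\sum_l\gamma_lR^{j-l}b^l\to-b^j$. □

**Lemma 6.** *If $m$ equations admit a schedule of length $T$, then $T(2m)\ge T$.*

*Proof.* *Step 1: exact minimizers.* We append $m$ coordinates $\omega$ after $\xi$ and define the slacks $s_i(\xi,\omega)=a_i^\top\xi-\omega_i$. Let $\widetilde V_k\subseteq\mathbb R^{d+m}$ be the subspace on which the slacks in $\mathcal W_k$ vanish. Since $V_{\mathcal W_k}\ne\{0\}$, we have

$$\operatorname{lex}(\widetilde V_k)=(\operatorname{lex}(V_{\mathcal W_k}),0).$$

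Let $v^k$ minimize $\psi_R$ on $\widetilde V_k$. Starting from $\zeta^0=(\xi^0,c)$, put $\zeta^{k+1}=\zeta^k+\tau_kv^k$, where $\tau_k$ makes slack $i_k$ vanish.

By (S2), the limiting direction is transversal to the hyperplane on which this slack vanishes. Lemma 5 and induction on $k$ therefore show that $\zeta^k$ is defined for large $R$ and tends to $(\xi^k,c)$. They also show that $\tau_k>0$ and $s_{i_k}(\zeta^k)\ne0$ for large $R$. We fix one $R$ that serves for all $T$ steps. By (S3) and induction, the slacks in $\mathcal W_k$ vanish exactly at $\zeta^k$.

*Step 2: slack coordinates.* The linear map $s$ is onto $\mathbb R^m$. Hence

$$\varphi(\sigma)=\min\{\psi_R(v):s(v)=\sigma\}$$

is a strictly convex quadratic function. The vector $\sigma^k=s(v^k)$ minimizes $\varphi$ subject to $\sigma_{\mathcal W_k}=0$. The slacks trace a polygon in $\mathbb R^m$, moving with velocity $\sigma^k$ for a time $\tau_k$.

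We subdivide each edge at all isolated zeros of its coordinates. In the interior of each resulting piece all signs are constant. At the end of each piece, a coordinate that was nonzero reaches zero.

*Step 3: feasibility.* For $(w,w')\in\mathbb R^{2m}$ define

$$J(w,w')=\varphi(w-w')+\delta\,w^\top w'.$$

Since $4w^\top w'=\|w+w'\|^2-\|w-w'\|^2$, this function is strictly convex for small $\delta>0$. Up to a constant it has the form (2). We replace each point $s$ of the polygon by $U=(\pi(s),\pi(-s))\ge0$.

Consider a piece of edge $k$. Let $\mathcal A$ and $\mathcal Z$ be the sets of coordinates of $U$ and of $s$, respectively, that vanish throughout the piece. For each $i$, the set $\mathcal A$ contains at least one of the coordinates $w_i,w'_i$. Thus $w^\top w'=0$ on the subspace defined by $\mathcal A$, and $(w,w')\mapsto w-w'$ maps this subspace bijectively onto $\{\sigma_{\mathcal Z}=0\}$.

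We have $\mathcal Z\supseteq\mathcal W_k$ and $\sigma^k_{\mathcal Z}=0$. Hence $\sigma^k$ minimizes $\varphi$ on $\{\sigma_{\mathcal Z}=0\}$, and its preimage is $y=KKT(\mathcal A)$. So $U$ has velocity $y$ on the piece, and the piece ends when a coordinate with $y_i<0$ reaches zero.

*Step 4: normalization.* Put $x=U/\rho$, where $\rho$ is one plus the elapsed time. A piece of duration $\tau$ takes $x$ to $(\rho x+\tau y)/(\rho+\tau)$. By Step 3 this point differs from $x$ and is the last feasible point between $x$ and $y$. We have obtained a run with at least $T$ steps. □

### 4.2 A long schedule

**Lemma 7.** *For $p\ge5$ and $h\ge1$ there are $2p+4h+4$ equations that admit a schedule of length at least $2^{(p-5)h}$.*

*Proof.* The coordinates are, in this order,

$$g_1,\dots,g_p,\quad\theta,\quad\beta_0,\beta_1,\dots,\beta_h.$$

With $g_0=\theta$, the equations are:

| Name | Equation | Range |
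|---|---|---|
| fold $i$ (a pair) | $g_i=2g_{i-1}$ and $g_i=2-2g_{i-1}$ | $1\le i\le p$ |
| floor $j$ | $\beta_j=1/3$ | $0\le j\le h$ |
| ceiling $j$ | $\beta_j=2/3$ | $0\le j\le h$ |
| output $j$ | $\beta_j=g_p$ | $0\le j\le h$ |
| input $j$ | $\theta=\beta_j$ | $1\le j\le h$ |
| lever | $\theta=2-3\beta_0$ | |

We call the outputs, the inputs and the lever **couplings**. We say that $\beta_j$ is **held** if its floor or ceiling is in the working set.

*The folds.* Throughout, $0\le\theta\le1$. The working set contains one equation from each fold, chosen so that $g_i=\min(2g_{i-1},2-2g_{i-1})$. The $g_i$ are then determined by $\theta$ and never lead. Each of them moves whenever $\theta$ moves.

When $\theta$ passes a multiple of $2^{-p}$ in $(0,1)$, exactly one of $g_0,\dots,g_{p-1}$ equals $1/2$. There the unused equation of the corresponding fold becomes valid. We end the step and exchange this equation for its partner, in accordance with (S2) and (S3). These exchanges are understood below. All other steps end at $\theta\in\{0,1\}$ or at a value of $\theta$ that is not a dyadic rational, so the two kinds of event never coincide.

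Between consecutive multiples of $2^{-p}$, the value $g_p$ is affine in $\theta$ and sweeps out $[0,1]$, in alternating directions. Call such an interval a **stroke** if it lies in $[3/8,5/8]$ and $g_p$ rises as $\theta$ falls. There are $2^{p-3}$ strokes.

*The operation Engage$(j)$, $j\ge1$.* It starts with $\theta>0$, no coupling in the working set, and $\beta_0$ held at its ceiling. The value $\beta_j\in(1/3,2/3]$ is not dyadic.

1. The coordinate $\theta$ leads and falls to $0$, where the lever becomes valid. Replace ceiling $0$ by the lever.
2. Now $\beta_0$ leads. It falls to $1/3$ and raises $\theta$ to $1$. Replace the lever by floor $0$.
3. Again $\theta$ leads, and it falls to $\beta_j$. Add input $j$, and remove ceiling $j$ if it is present.

None of $\beta_1,\dots,\beta_h$ has moved.

*The operation Lift$(i)$.* It starts with input $j$ as the only coupling, where $j>i$. The coordinates $\beta_0,\dots,\beta_{j-1}$ are held, $\beta_i$ at its floor, and $\beta_j$ is not held. Then $\beta_j$ leads, and $\theta=\beta_j$ falls into the next unused stroke.

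1. When $g_p$ reaches $1/3$ in this stroke, replace floor $i$ by output $i$.
2. The coordinate $\beta_j$ still leads, and $\beta_i$ rises with $g_p$. When $\beta_i=2/3$, replace output $i$ by ceiling $i$.

This uses one stroke. The final value of $\theta=\beta_j$ is not dyadic, since $g_p=2/3$.

*The operation Drain$(j)$, $j\ge1$.* It starts with $\theta>0$ and no coupling. The coordinates $\beta_0$ and $\beta_j$ are held at their ceilings, $\beta_1,\dots,\beta_{j-1}$ are held at their floors, and later coordinates are not held. Let $K=2^{p-5}$.

```
Drain(j)
    repeat K times
        Engage(j); Lift(0)
        if j > 1 then Lift(j-1)
        remove input j
        if j > 1 then Drain(j-1)
    Engage(j); Lift(0)
    let β_j fall to 1/3 and replace input j by floor j
```

Table 2: The recursive schedule.

We claim that Drain$(j)$ is well defined and leaves $\beta_{j+1},\dots,\beta_h$ unchanged. We also claim that it ends with $\theta=1/3$, no coupling, $\beta_0$ held at its ceiling, and $\beta_1,\dots,\beta_j$ held at their floors.

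We use induction on $j$. Each Engage$(j)$ establishes the conditions for the lifts that follow it. For $j>1$, the two lifts and the removal of input $j$ establish the conditions for Drain$(j-1)$. That call leaves $\beta_j$ unchanged and restores the conditions for the next Engage$(j)$. For $j=1$, these conditions hold as soon as input $1$ is removed.

The lifts driven by $\beta_j$ need at most $2K+1\le2^{p-3}$ strokes, so they fit into its descent from $2/3$. The last two lines of Table 2 produce the asserted final state. This proves the claim.

Every step ends at one newly valid equation, and only that equation is added. The removal of input $j$ is part of the working set change at the end of the preceding lift. Hence (S1)–(S3) hold. Started with $\theta=1/3$, the operation Drain$(h)$ calls Engage$(1)$ at least $K^h$ times. □

For $n\ge48$ choose $p=\lfloor n/8\rfloor$ and $h=\lfloor n/16\rfloor-1$. Then $2(2p+4h+4)\le n$ and $(p-5)h\ge(n-48)^2/128$. Unused variables can be given a separate quadratic term and held at zero. Lemmas 6 and 7, together with Theorem 3, yield the order of the worst case.

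**Theorem 8.** *For $n\ge48$,*

$$2^{(n-48)^2/128}\le T(n)<2^{n^2+3}.$$

**Remark 2.** In these runs some active set is used $2^{\Omega(n^2)}$ times. The construction chooses the releases adversarially and makes no attempt to control the condition number. It gives no lower bound for a particular release rule.

## 5 The combinatorial line search can run forever

Lemma 1 uses the fact that each iterate is a convex combination of its predecessor and a target. Projection breaks this relation, and the conclusion then fails.

**Example 9.** Let $n=6$, $\xi=(x_1,\dots,x_4)$ and $\xi^0=\frac1{100}(-1,1,1,1)$. Put

$$\begin{aligned}e_1(\xi)&=x_1-12x_3+9x_4+2,&e_3(\xi)&=x_3-x_4,\\ e_2(\xi)&=x_2+11x_3-8x_4-1,&e_4(\xi)&=4x_3-3x_4-4,\end{aligned}$$

and $r(x)=x_5+x_6-(x_1+x_2+x_3+x_4)-5$. The objective is

$$J(x)=J_0(x)+1250\,r(x)^2,\qquad J_0(x)=\frac12\sum_{j=1}^4\bigl(e_j(\xi)+x_6e_j(\xi^0)\bigr)^2+\frac12(x_6+1)^2.$$

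The six squared affine functions have independent linear parts. Up to a constant, $J$ therefore has the form (2) with $Q\succ0$.

We record some facts about this instance. Let $\mathcal C_0=\{1\}$, $\mathcal C_1=\{2\}$ and $\mathcal C_2=\{3,4\}$, with indices read modulo $3$. The points $y^k=KKT(\mathcal C_k\cup\{6\})$ are:

| $k$ | $y^k$ | $(e_1,e_2,e_3,e_4)$ |
|---|---|---|
| 0 | $(0,-2,1,1,5,0)$ | $(-1,0,0,-3)$ |
| 1 | $(1,0,-2,-3,1,0)$ | $(0,1,1,-3)$ |
| 2 | $(-2,1,0,0,4,0)$ | $(0,0,0,-4)$ |

Indeed, $r(y^k)=0$, and where $x_6=r=0$ the first five partial derivatives of $J$ are

$$e_1,\quad e_2,\quad-12e_1+11e_2+e_3+4e_4,\quad9e_1-8e_2-e_3-3e_4,\quad0.$$

They vanish at $y^k$ outside $\mathcal C_k$. The entries of $y^k$ lie in $[-3,-2]$ on $\mathcal C_{k+1}$ and equal $1$ on $\mathcal C_{k+2}$. In particular $r(\pi(y^k))\le-2$, so

$$J(\pi(y^k))\ge5000. \tag{8}$$

If $\|\xi\|_\infty\le1/20$, then $|e_1|\le3.1$, $|e_2|\le2$, $|e_3|\le0.1$ and $|e_4|\le4.35$. Hence

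$$J_0(x)\le17\quad\text{and}\quad\|\nabla J_0(x)\|_\infty\le80\qquad\text{if }\|\xi\|_\infty\le1/20,\ x_6=0. \tag{9}$$

**Theorem 10.** *On Example 9, started from $\mathcal A=\emptyset$, the methods MSNa and MSNb without counter take Case 1a in every iteration. Their iterates converge to a non-optimal point. The same holds for all data $(Q,q)$ in a neighbourhood of this instance.*

*Proof.* Put $\varepsilon_k=0.03\cdot2^{-k}$. We show that the following hold at the start of iteration $k=0,1,\dots$

- (a) Rule (3) gives $\mathcal B=\mathcal C_k\cup\{6\}$.
- (b) The point $u$ is positive on $\mathcal C_{k+1}\cup\{5\}$. If $k\ge1$, it vanishes on $\mathcal C_{k+2}$.
- (c) We have $\max_{i\le4}u_i\le\varepsilon_k$ and $0.8+6\varepsilon_k\le r(u)\le0.99$.

The starting point is $x=(\xi^0,6.02,-1)$. Thus $u=(0,0.01,0.01,0.01,6.02,0)$ and $r(u)=0.99$, which gives (a)–(c) for $k=0$.

Assume (a)–(c) in iteration $k$. By (9) we have $J(u)\le1267$, so (8) shows that Case 1 fails.

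The breakpoints belong to the indices in $\mathcal C_{k+1}$ and are positive. The largest one, $\bar t$, satisfies $\bar t\le\frac12\max_{i\le4}u_i\le\varepsilon_k/2$. For $0\le t\le\bar t$, the first four entries of $z(t)$ have absolute value at most $\frac32\varepsilon_k<1/20$. Thus (9) applies to $z(t)$ and to $\pi(z(t))$. Moreover,

$$r(\pi(z(t)))=(1-t)\,r(u)-\sum_{i\in\mathcal C_{k+1}}\max(-z_i(t),0).$$

The sum is nondecreasing in $t$ and at most $5t$. Therefore

$$r(z(t))\ge r(\pi(z(t)))\ge r(u)-6t\ge0.8+6\varepsilon_{k+1}, \tag{10}$$

and $r(\pi(z(t)))$ has slope at most $-0.8$.

The speeds of the first four entries of $\pi(z(t))$ add up to at most $7$. Also $J_0$ does not depend on $x_5$, and $x_6$ stays at zero. On $[0,\bar t\,]$ the slope of $J(\pi(z(t)))$ is thus at most

$$80\cdot7-2500\cdot0.8^2<0.$$

Hence $t^*=\bar t$, and Case 1a succeeds.

The new point $x=z(\bar t\,)$ is zero on $\mathcal C_k\cup\{6\}$, nonpositive on $\mathcal C_{k+1}$, and positive on $\mathcal C_{k+2}\cup\{5\}$. By (9) and (10), its multipliers satisfy

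$$\alpha_i\le80-2000<0\quad(i\le4),\qquad\alpha_6\ge2000-80>0.$$

So $x$ is not optimal, and (a) and (b) hold for $k+1$.

For $k\ge1$, the positive entries among $x_1,\dots,x_4$ equal $\bar t\le\varepsilon_{k+1}$. For $k=0$ they are at most $0.01+0.005=\varepsilon_1$. Together with (10), this gives (c) and completes the induction.

The values $r(u)$ decrease to some $\bar r\ge0.8$. Both $u$ and $x$ therefore converge to $(0,0,0,0,5+\bar r,0)$, where $J\ge800$. The feasible point $(0,0,0,0,5,0)$ has value $11$, so the limit is not optimal.

Finally, perturb $(Q,q)$ slightly and keep the function $r$. The starting point and the three targets change slightly and keep their sign patterns. The contraction factor $1/2$ and the rate $6$ in (10) also change only slightly. The step parameters thus still decay geometrically, and the iterates stay in the region $\|\xi\|_\infty\le1/20$, $x_6=0$, $0.79\le r\le1$. On this compact region, the rejection of Case 1, the negative slope and the multiplier signs hold with margins independent of $k$. The same induction applies. □

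**Remark 3.** On these instances the methods of [10] exhaust any prescribed counter limit. For $n=6$ there is thus no bound on the number of consecutive Case 1a steps, even one that depends on the data.

## 6 Removing the counter

Both variants below retain the full SN step of Case 1. In both, $J(u)$ never increases. Case 1 lowers it strictly to a value determined by $\mathcal B$, and hence occurs at most $2^n$ times.

### 6.1 Unprojected line search

The first variant, MSNc, changes Table 1 in two places.

- In Case 1a, take the last feasible point $x'$ of the segment from $u$ to $y$. Continue with $(\mathcal B,x')$ if $x'\ne u$.
- In Case 2, continue with $\mathcal A'$ and the last feasible point of the segment from $u$ to $KKT(\mathcal A')$.

Case 1a may still release many bounds at once, at points that are not face minimizers.

**Theorem 11.** *For every $Q\succ0$, every $q$ and every starting set, MSNc reaches the optimum of (1) in fewer than $2^{n^2+n+6}$ iterations.*

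*Proof.* A step that stops short of its target leaves a zero entry outside the new active set. Hence $x=KKT(\mathcal A)$ whenever $x_i>0$ for all $i\notin\mathcal A$.

In a dual update we therefore have $x=u=KKT(\mathcal A)$ and $\alpha_j<0$. The target $y$ differs from $x$ and has a smaller objective value. So $\alpha_jy_j=\alpha^\top(y-x)<0$, which gives $y_j>0$, and the step has positive length.

In a primal update, $u$ is positive outside $\mathcal A'$. The step has length zero only if $u=KKT(\mathcal A')$, and then the next iteration is not a primal update. Thus no two consecutive iterations leave $u$ unchanged.

The point $u$ vanishes on both $\mathcal B$ and $\mathcal A'$. In any stretch of iterations without Case 1, the distinct points $u$ therefore form a run. By Theorem 3, $u$ changes at most $2^n+(2^n+1)2^{n^2+3}\le2^{n^2+n+4}$ times, and the bound follows. □

### 6.2 Exact projected line search

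A line search step of MSNc usually meets only one new bound. The second variant, MSNe, keeps the projection and can meet many. It replaces Cases 1a and 2 by the following step.

Put

$$\mathcal B'=\{i:u_i=0,\ \nabla_iJ(u)\ge0\},\qquad d=KKT(\mathcal B')-u.$$

Let $\hat t$ be the first $t\in[0,1)$ at which the right derivative of $J(\pi(u+td))$ is nonnegative, or $1$ if there is none. With $u'=\pi(u+\hat td)$, continue with the state $(\{i:u'_i=0\},u')$.

This is the projected Newton step of Bertsekas [2] with zero tolerance for nearly active bounds. The search is the one used for generalized Cauchy points [3, 4]. In the next iteration $\mathcal B=\mathcal B'$, so that iteration needs only one linear solve.

**Theorem 12.** *For every $Q\succ0$, every $q$ and every starting set, MSNe reaches the optimum of (1) after finitely many iterations.*

*Proof.* Suppose not. Eventually Case 1 no longer occurs, $x=u$ and $\mathcal B=\mathcal B'$. Since $u$ is not optimal, $d\ne0$. The target $u+d$ is infeasible and $\hat t<1$, because otherwise Case 1 would apply. There are finitely many targets, and $u$ stays in a bounded feasible set. Hence $\|d\|$ is bounded above and bounded away from zero.

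The path from $u$ to $u'$ has at most $n+1$ straight pieces, and $J$ decreases along each. A piece with displacement $v$ thus lowers $J$ by at least $\frac12v^\top Qv$. Since $J(u)$ converges, $u'-u\to0$.

Let $g=\nabla J(u')$ and $\mathcal C=\{i:d_i<0,\ u'_i=0\}$. The definition of $\hat t$ gives $\sum_{i\notin\mathcal C}g_id_i\ge0$. Since $\nabla J(u)^\top d=-d^\top Qd$, we obtain

$$\sum_{i\in\mathcal C}g_id_i\le g^\top d=-d^\top Qd+o(1).$$

There is therefore an $\eta>0$ such that every late iteration has an index $i\in\mathcal C$ with $g_i\ge\eta$.

This index is not in the current set $\mathcal B'$, because $d_i\ne0$. It belongs to $\mathcal B'$ in each of the next $n$ iterations, because it is held at zero and the gradient changes by $o(1)$. Thus $n+1$ consecutive late iterations produce $n+1$ different indices, which is impossible. □

For MSNe we do not claim a bound that depends on $n$ alone.

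## 7 Conclusion

For strictly convex quadratic problems, exact unprojected Newton steps need no anti-zigzagging rule. Active sets may recur, but the signs with respect to the tangent hyperplanes at the face minimizers do not. For (1), the effect of the textbook release rule is to lower the worst case from $2^{\Theta(n^2)}$ to $O(n2^n)$ steps. With projected steps even termination can fail, and it does for the combinatorial line search of [10] without its counter.

It remains open whether a natural release rule, such as (3), can produce runs of length $2^{\Omega(n^2)}$. It would also be useful to extend Theorem 3 to semidefinite problems, including rank-deficient nonnegative least squares [13]. We have not tested the variants of Section 6 numerically.
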